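\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\Tk}{\mathbf T_k}
\newcommand{\Hs}{\mathbf H_s}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Global convergence of Riemannian thresholding for row-sparse and low-rank matrix recovery from rank-one measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
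\noindent
Riemannian iterative hard thresholding for row-sparse and low-rank matrices is known to converge locally under an isometry assumption. We prove that it converges linearly from its standard starting point for Gaussian rank-one measurements, including blind deconvolution with Gaussian dictionaries. For a well-conditioned matrix of bounded rank with $s$ nonzero rows and $N$ columns, $N+s\sqrt N$ measurements suffice up to logarithmic factors. This is near-optimal for $s\le\sqrt N$, whereas the restricted isometry property requires order $sN$ measurements. The method is used with unit stepsize and without sample splitting, clipping or regularization, and no peakiness is assumed.
\end{abstract}

\section{Introduction}

Compressive sensing has shown that a sparse vector, or a matrix of low rank, can be computed from roughly as many random measurements as it has degrees of freedom. Much less is understood when both structures are present, as is typical for bilinear inverse problems. In blind deconvolution, for example, lifting turns the convolution of a coded message with a sparse channel into linear measurements of a row-sparse matrix of rank one~\cite{ARR,LS}. In this application the measurement functionals have rank one as well.

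Let $\M_{k,s}$ be the set of real $M\times N$ matrices of rank at most $k$ with at most $s$ nonzero rows, where $k<s\le M$. We wish to find $X^*\in\M_{k,s}$ from
\begin{equation}\label{eq:model}
y=\bA(X^*),\qquad \bA(X)=\frac1{\sqrt m}\bigl(a_p^\top Xb_p\bigr)_{p=1}^m,
\end{equation}
with Gaussian vectors $a_p$ and $b_p$. The number of degrees of freedom is of order $k(s+N)$.

Eisenmann, Krahmer, Pfeffer and Uschmajew~\cite{EKPU}, building on~\cite{FGJR}, introduced a Riemannian version of iterative hard thresholding (IHT) for this problem. For rank-one measurements it costs only $O(mk(M+N))$ operations per step. Their convergence result~\cite[Prop.~3.3]{EKPU} holds in a neighborhood of $X^*$ so small that the row support has already been identified. It assumes that $\mathbf I-\bA^*\bA$ is a contraction on the tangent space at $X^*$. They leave open whether this assumption holds for rank-one measurements, and they point out the lack of global guarantees near the minimal number of measurements.

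The available results for other methods are of three kinds. The first kind relies on the restricted isometry property (RIP) on $\M_{k,s}$. This includes the local quadratic convergence of reweighted least squares~\cite{KM} and the analysis of \emph{Sparse Power Factorization}~\cite{LWB,GKS}. For the latter, the tractable initialization is near-optimal for peaky signals, while for general signals the bound in~\cite{LWB} is of order $sN$. See~\cite{CMR} for a recent survey. For~\eqref{eq:model} the RIP itself fails unless $m\gtrsim sN$, as one sees by aligning the factors of $X$ with $a_1$ and $b_1$.

Results of the second kind treat rank-one measurements but use only one of the two structures. Convex methods succeed with order $k(M+N)$ measurements~\cite{CZ} or, in a related model, with order $sN$ up to logarithms~\cite{LS}. Without sparsity, gradient descent has been analyzed by leave-one-out arguments~\cite{MWCC,LMCC,CFWY}, and optimization landscapes are studied in~\cite{McRae}.

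The third kind is closest to our setting. Lee, Li, Junge and Bresler~\cite{LLJB} obtain a near-optimal guarantee for sparse blind deconvolution with Gaussian dictionaries. It requires heavily peaked signals and, in every step, an exact projection onto the signals that are both sparse and spectrally flat. Their implementation replaces this projection by a heuristic.

\subsubsection*{Contribution and outline}

Our main result, Theorem~\ref{thm:main}, concerns Algorithm~2 of~\cite{EKPU} with its own starting point and all stepsizes equal to one. For any fixed $X^*\in\M_{k,s}$ of rank $k$, with high probability every step halves the error, provided that
\[
m\gtrsim k^2\kappa^2\bigl(N+s\sqrt N\bigr)\ln^5(mMN),\qquad \kappa=\frac{\|X^*\|_F}{\sigma_k(X^*)}.
\]
In blind deconvolution $k=\kappa=1$. The bound is then optimal up to logarithms for $s\le\sqrt N$. For $s=\sqrt N$ and $M\ge N^{3/2}$, it replaces the order $N^{3/2}$ of the above guarantees for general signals by $N$. For larger $s$ we show that the starting point really needs $s\sqrt N$ measurements.

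Section~\ref{sec:review} recalls the method and fixes the measurement model. In section~\ref{sec:local} we verify the tangent space assumption of~\cite{EKPU} for $m\gtrsim k^2(s+N)\ln^3(mMN)$ and give an explicit radius of convergence. We also show that the method does not contract on a ball of constant radius unless $m\gtrsim sN$. An accurate starting point is therefore not enough, and one has to show that the iterates never align with a measurement vector.

This is done in section~\ref{sec:global}. We use the leave-one-out idea of~\cite{MWCC}. It does not apply directly, because hard thresholding is discontinuous and the early iterates may have wrong supports. Two observations overcome this. First, by anti-concentration, deleting one measurement changes the initial selection in only about $1+s/\sqrt N$ rows of the true support. Second, despite all later changes of support, the iterates stay within distance $N^{-1/4}$ of a smooth iteration whose columns lie in a single space of dimension at most $2k$.

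Comparisons with restricted ``oracle'' iterations have been used for other thresholding methods in~\cite{Ma,CLM}. The scale $s\sqrt N$ for selecting rows by their norms is the analogue of the known scale for diagonal thresholding in sparse principal component analysis~\cite{JL,AW}.

\section{Review of Riemannian iterative hard thresholding}\label{sec:review}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $D_S$ for the diagonal projection onto the rows in $S$. The map $\Hs$ keeps $s$ rows of largest norm, and $\Tk$ returns a best approximation of rank at most $k$. For a matrix $X$ of rank $k$, let $U$ and $V$ contain its left and right singular vectors. Decorations of $X$ carry over to $U$ and $V$. With $P_U=UU^\top$ and $P_U^\perp=I-P_U$, the tangent space projection at $X$ is
\[
\bP_X(W)=W-P_U^\perp WP_V^\perp=P_UW+P_U^\perp WP_V.
\]
Ties, and the choice of $U,V$ for matrices of lower rank, are resolved by fixed measurable rules. Let
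\[
\Phi(X)=X-\bP_X\bA^*(\bA(X)-y).
\]
Riemannian IHT with unit stepsizes is the iteration
\begin{equation}\label{eq:alg}
X_1=\Tk\Hs(\bA^*y),\qquad X_{\ell+1}=\Tk\Hs\Phi(X_\ell).
\end{equation}

Throughout, $X^*\in\M_{k,s}$ is fixed and has rank $k$, and $S^*$ is a set of exactly $s$ indices containing its row support. By homogeneity we normalize
\[
\sigma_k(X^*)=1,\qquad\text{so that}\qquad \kappa=\|X^*\|_F\ge\sqrt k .
\]
With $\bE=\mathbf I-\bA^*\bA$ we have
\begin{equation}\label{eq:step}
\Phi(X)=\bP_X\bigl(X^*+\bE(X-X^*)\bigr)=X^*-P_U^\perp X^*P_V^\perp+\bP_X\bE(X-X^*).
\end{equation}

\subsection{Estimates for the projections}

The estimates in this subsection are standard, cf.~\cite{WCCL} and~\cite[Prop.~2.2]{EKPU}. If $X$ and $X'$ have rank $k$, then $P_U^\perp P_{U'}=P_U^\perp(X'-X)X'^+$ and $P_U^\perp X'P_V^\perp=P_U^\perp(X'-X)X'^+(X'-X)P_V^\perp$. Hence, with $\|\cdot\|_*$ the nuclear norm,
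\begin{equation}\label{eq:proj}
\|P_U-P_{U'}\|_F\le\frac{\sqrt2\,\|X-X'\|_F}{\sigma_k(X')},\qquad
\|P_U^\perp X'P_V^\perp\|_*\le\frac{\|X-X'\|_F^2}{\sigma_k(X')}.
\end{equation}
The first bound also holds for $P_V-P_{V'}$.

\begin{lemma}\label{lem:thresh}
Let $Z,Z'\in\R^{M\times N}$, and let $\Omega$ contain $S^*$ and the rows of $Z$ selected by $\Hs$.
\begin{enumerate}
\item[(a)] $\|\Tk\Hs Z-X^*\|_F\le(1+\sqrt2)\|D_\Omega Z-X^*\|_F$.
\item[(b)] If $Z'$ is supported in $S^*$, then $\|\Hs Z-Z'\|_F\le2\|D_\Omega Z-Z'\|_F$.
\item[(c)] If $\|Z-X^*\|\le\frac14$ and $\|Z'-X^*\|\le\frac14$, then $\|\Tk Z-\Tk Z'\|_F\le3\|Z-Z'\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Hs Z=D_SZ$ is a best approximation of $D_\Omega Z$ with $s$ nonzero rows, which gives (b). In
\[
\|D_\Omega Z-\Tk\Hs Z\|_F^2=\|D_\Omega Z-D_SZ\|_F^2+\|D_SZ-\Tk D_SZ\|_F^2
\]
both terms are at most $\|D_\Omega Z-X^*\|_F^2$, by comparison with $X^*$ and $D_SX^*$. This gives (a).

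For (c), write $Z=X+R$ and $Z'=X'+R'$ with $X=\Tk Z$ and $X'=\Tk Z'$. Then $R=P_U^\perp RP_V^\perp$, $\|R\|\le\frac14$ and $\sigma_k(X')\ge\frac34$. By~\eqref{eq:proj}, $\langle R,X'-X\rangle\le\frac13\|X-X'\|_F^2$, and likewise for $R'$. The claim follows from
\[
\|X-X'\|_F^2=\langle Z-Z',X-X'\rangle+\langle R,X'-X\rangle+\langle R',X-X'\rangle.\qedhere
\]
\end{proof}

\subsection{Rank-one measurements and blind deconvolution}

We treat real and Fourier measurements together. Let $\pi$ be an involution of the index set $\{1,\dots,m\}$ and
\[
\mathbb H=\{z\in\mathbb C^m\colon z_{\pi(p)}=\overline{z_p}\text{ for all }p\}.
\]
With $\langle z,z'\rangle=\sum_pz_p\overline{z_p'}$ this is a real Euclidean space of dimension $m$. It is closed under conjugation and entrywise products. Let $A$ and $B$ have $M$ and $N$ columns, all independent and standard Gaussian in $\mathbb H$, and let $a_p^\top$ and $b_p^\top$ be their rows. Then~\eqref{eq:model} defines an operator $\bA\colon\R^{M\times N}\to\mathbb H$ with adjoint
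\[
\bA^*(z)=m^{-1/2}A^{\mathsf H}\diag(z)\overline B.
\]
The vectors $a_p,b_p$ are real standard Gaussian if $\pi(p)=p$ and complex standard Gaussian otherwise. Rows in different orbits $\{p,\pi(p)\}$ are independent.

For $\pi=\mathrm{id}$ we obtain real Gaussian rank-one measurements. For $\pi(p)=-p \bmod m$, the unitary Fourier transform $F$ on $\mathbb Z_m$ maps $\R^m$ isometrically onto $\mathbb H$. If $G_1,G_2$ are independent real standard Gaussian dictionaries and $A=FG_1$, $B=FG_2$, then
\[
F(G_1u*G_2v)=m\,\bA(uv^\top).
\]
This is blind deconvolution with an $s$-sparse vector $u$.

We abbreviate
\[
d=s+N,\qquad L=\ln(mMN).
\]
The letters $C,c$ denote positive absolute constants that may change between occurrences. \emph{With high probability} means with probability at least $1-e^{-L}$. By the choice of constants, each of the finitely many estimates below fails with probability at most $e^{-10L}$, including its union bound over indices. We intersect these events without further comment.

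We use Bernstein's inequality and three Gaussian tail bounds~\cite{Ver}. For $t\ge1$, a standard Gaussian $n_1\times n_2$ matrix $G$, a standard Gaussian vector $g$ and a fixed matrix $Q$, each of
\begin{equation}\label{eq:tails}
\|G\|^2\le C(n_1+n_2+t),\qquad \|Qg\|^2\le Ct\|Q\|_F^2,\qquad |g^\top Qg-\tr Q|\le Ct\|Q\|_F
\end{equation}
holds with probability at least $1-e^{-t}$. Complex rows are handled through their real and imaginary parts. Consequently, for $m\ge N+L$ and with high probability, the submatrices of $A$ and $B$ satisfy
\begin{equation}\label{eq:sub}
\|A_{J,\Omega}\|^2\le CL(s+|J|),\qquad\|B_J\|^2\le CL(N+|J|)
\end{equation}
for all row sets $J$ and all $|\Omega|\le3s$. Moreover, for all $p$ and $i$,
\begin{equation}\label{eq:basic}
|a_{pi}|^2\le CL,\quad \|P_{U^*}a_p\|^2+\|P_{V^*}b_p\|^2\le CkL,\quad |a_p^\top X^*b_p|\le C\kappa L,\quad\|B\|^2\le Cm.
\end{equation}
If $X,X'\in\M_{k,s}$ are within Frobenius distance $\frac1{10}$ of $X^*$, then they have rank $k$, and~\eqref{eq:proj} and~\eqref{eq:sub} give
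\begin{equation}\label{eq:transfer}
\begin{aligned}
\|P_Ua_p\|&\le\|P_{U'}a_p\|+C\sqrt{sL}\,\|X-X'\|_F,\\
\|P_Vb_p\|&\le\|P_{V'}b_p\|+C\sqrt{NL}\,\|X-X'\|_F.
\end{aligned}
\end{equation}

\section{Local convergence for rank-one measurements}\label{sec:local}

\subsection{Isometry estimates for incoherent matrices}

Fix a level $\nu\ge Ck^2Ld$. For $W\in\M_{2k,3s}$, let $P_{\rm col}$ and $P_{\rm row}$ project onto its column and row space, and consider the conditions
\[
\max_p\|P_{\rm col}\,a_p\|^2\le\frac\nu N,\qquad\max_p\|P_{\rm row}\,b_p\|^2\le\frac\nu s.
\]
We call $W$ \emph{tame} if at least one of them holds, and \emph{incoherent} if both hold. By~\eqref{eq:basic}, $X^*$ is incoherent. The following substitute for the RIP is in the spirit of the estimates for spectrally flat signals in~\cite{LLJB,AKR}.

\begin{proposition}\label{prop:iso}
Let $m\ge L^2\nu$. For a suitable absolute constant $C_2$ put
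\[
\delta=C_2L\sqrt{\nu/m},\qquad\eps=C_2kL^{3/2}\sqrt{d/m}\le\delta.
\]
With high probability the following statements hold.
\begin{enumerate}
\item[(a)] $|\langle\bE W,W'\rangle|\le\delta\|W\|_F\|W'\|_F$ for all tame $W,W'$.
\item[(b)] If in addition $W=WP_{V^*}$, then (a) holds with $\eps$ in place of $\delta$.
\item[(c)] $\|D_\Omega\bE W\|\le\delta\|W\|_F$ for all incoherent $W$ and all $|\Omega|\le3s$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W,W'\in\M_{2k,3s}$ have unit Frobenius norm, and put $z_p=a_p^\top Wb_p$ and $z_p'=a_p^\top W'b_p$. For fixed $W,W'$ these variables are subexponential with an absolute constant, and $\mathbb E\,z_p\overline{z_p'}=\langle W,W'\rangle$. Choose $\tau=CL$ such that $\mathbb P(|z_p|>\tau-1)\le e^{-2L}$. Let $\psi$ be the projection of $\mathbb C$ onto the disc of radius $\tau$.

The unit-norm $n_1\times n_2$ matrices of rank at most $r$ have a $t$-net of size $(9/t)^{(n_1+n_2+1)r}$~\cite[Lemma~3.1]{CP}. Thus the unit sphere of $\M_{2k,3s}$ has an $e^{-3L}$-net of size $e^{CkdL}$. By~\eqref{eq:sub} and~\eqref{eq:basic}, passing to the nearest net point changes each $z_p$ by at most $1/m$. The variable $\psi(z_p)\overline{\psi(z_p')}$ is bounded by $\tau^2$, has variance at most $C$, and has mean within $C/m$ of $\langle W,W'\rangle$. Bernstein's inequality over the orbits and a union bound give, uniformly in $W,W'$,
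\[
\Bigl|\frac1m\sum_p\psi(z_p)\overline{\psi(z'_p)}-\langle W,W'\rangle\Bigr|\le C\sqrt{\frac{kdL}m}+C\frac{kdL^3}m\le C\sqrt{\frac{kdL^3}m}.
\]
For a net point, $|z_p|>\tau-1$ holds on at least $j$ orbits with probability at most $(me^{-2L})^j\le e^{-Lj}$. Taking $j=Ckd$, we find for all $W,W'$ that the set $J=\{p\colon\max(|z_p|,|z_p'|)>\tau\}$ has at most $Ckd$ elements, and
\begin{equation}\label{eq:split}
|\langle\bE W,W'\rangle|\le C\sqrt{\frac{kdL^3}m}+\frac1m\sum_{p\in J}|z_p||z_p'|.
\end{equation}

We claim that $\|z_J\|^2\le CL\nu$ if $W$ is tame. Suppose that $w_p=\|P_{\rm col}\,a_p\|^2\le\nu/N$ for all $p$. Since $|z_p|^2\le w_p\|Wb_p\|^2$, estimate~\eqref{eq:sub} yields
\[
\|z_J\|^2\le\int_0^{\nu/N}\sum_{p\in J,\ w_p>t}\|Wb_p\|^2\,dt\le CL\Bigl(\nu+\sum_{p\in J}w_p\Bigr).
\]
Again by~\eqref{eq:sub}, $\sum_{p\in J}w_p\le CkL(s+|J|)\le Ck^2Ld\le C\nu$. The other case follows by exchanging the roles of $A$ and $B$. The claim, \eqref{eq:split} and the Cauchy--Schwarz inequality prove (a).

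If $W=WP_{V^*}$, then $\|z_J\|^2\le CkL\sum_{p\in J}\|W^\top a_p\|^2\le Ck^2L^2d$. The last term of~\eqref{eq:split} is then at most $CkL^{3/2}\sqrt{d\nu}/m$. This proves (b).

For (c), take $W'=uv^\top$ with unit vectors $u,v$ and $u$ supported in $\Omega$. Incoherence gives $|z_p|\le\nu/\sqrt{sN}$. With $J_t=\{p\in J\colon|z_p|>t\}$ we obtain from~\eqref{eq:sub} and $|J_t|\le Ckd$ that
\[
\sum_{p\in J}|z_p||z_p'|\le\int_0^{\nu/\sqrt{sN}}\|A_{J_t,\Omega}\|\|B_{J_t}\|\,dt\le CL\Bigl(\nu+\sqrt{kd}\int_0^\infty\sqrt{|J_t|}\,dt\Bigr).
\]
If $z_{(1)}\ge z_{(2)}\ge\dots$ are the moduli of the entries of $z_J$, the last integral equals
\[
\sum_jz_{(j)}\bigl(\sqrt j-\sqrt{j-1}\bigr)\le C\sqrt L\,\|z_J\|\le CL\sqrt\nu.
\]
So the last term of~\eqref{eq:split} is at most $CL^2\nu/m\le CL\sqrt{\nu/m}$.
\end{proof}

We turn these bounds into estimates for one gradient step. The second alternative in the next lemma will be used in section~\ref{sec:global}.

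\begin{lemma}\label{lem:step}
Assume the conclusions of Proposition~\ref{prop:iso} with $\delta\le\frac1{20}$. Let $X,X'\in\M_{k,s}$ have Frobenius distances $e,e'\le\frac1{10}$ from $X^*$. Let $\Pi$ be an orthogonal projection on $\R^M$ whose range contains the columns of $X$, $X'$ and $X^*$. Suppose that
\begin{enumerate}
\item[(i)] $\Pi=D_\Omega$ with $|\Omega|\le3s$, and $X,X'$ are incoherent, or
\item[(ii)] the range of $\Pi$ has dimension at most $2k$, is supported in $S^*$, and $\max_p\|\Pi a_p\|^2\le\nu/N$.
\end{enumerate}
Then
\begin{align}
\|\Pi\Phi(X)-X^*\|_F&\le(2\delta+e)\,e,\label{eq:contr}\\
\|\Pi\Phi(X)-X^*\|_F&\le\eps+\|XP_{V^*}^\perp\|_F,\label{eq:fine}\\
\|\Pi\Phi(X)-\Pi\Phi(X')\|_F&\le(14\delta\kappa+2e+2e')\|X-X'\|_F.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Left multiplication by $\Pi$ commutes with $\bP_X$ and $\bP_{X'}$. In both cases, and for every $W$, the decompositions
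\[
\Pi\bP_XW=P_UW+\Pi P_U^\perp WP_V,\qquad X-X'=P_U(X-X')-P_U^\perp X'
\]
are orthogonal and have tame summands. Proposition~\ref{prop:iso}(a) and duality give
\begin{equation}\label{eq:dual}
\|\Pi\bP_X\bE(X-X')\|_F\le2\delta\|X-X'\|_F.
\end{equation}
This also holds for $X'=X^*$. Together with~\eqref{eq:step} and~\eqref{eq:proj} it proves~\eqref{eq:contr}.

Let $\omega=\|XP_{V^*}^\perp\|_F$. Since $\|P_{V^*}P_V^\perp\|=\|P_VP_{V^*}^\perp\|\le2\omega$, we have $\|P_U^\perp X^*P_V^\perp\|_F\le2e\omega$. Write $X-X^*=(X-X^*)P_{V^*}+XP_{V^*}^\perp$, and apply Proposition~\ref{prop:iso}(b) to the first summand and (a) to the second. By~\eqref{eq:step}, the left side of~\eqref{eq:fine} is at most $2e\omega+\sqrt2\,\eps e+\sqrt2\,\delta\omega\le\eps+\omega$.

Finally, let $R=\Pi\bE(X'-X^*)$ and $W=X^*+R$. Then $\|R\|\le3\delta\kappa$. This follows in case (i) from Proposition~\ref{prop:iso}(c), applied to $X'$ and $X^*$, and in case (ii) from part (a). By~\eqref{eq:step},
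\[
\Pi\Phi(X)-\Pi\Phi(X')=\Pi\bP_X\bE(X-X')+(P_U-P_{U'})WP_{V'}^\perp+P_U^\perp W(P_V-P_{V'}).
\]
Here $\|WP_{V'}^\perp\|\le e'+\|R\|$ and $\|P_U^\perp W\|\le e+\|R\|$. Now~\eqref{eq:lip} follows from~\eqref{eq:dual} and~\eqref{eq:proj}.
\end{proof}

\subsection{Convergence}

Let $\delta\le\frac1{20}$, and let $X\in\M_{k,s}$ be incoherent with $\|X-X^*\|_F\le\frac1{10}$. Take for $\Omega$ the union of $S^*$, the support of $X$, and the rows selected from $\Phi(X)$. Since $(1+\sqrt2)/5<\frac12$, Lemma~\ref{lem:thresh}(a) and~\eqref{eq:contr} give
\begin{equation}\label{eq:half}
\|\Tk\Hs\Phi(X)-X^*\|_F\le\tfrac12\|X-X^*\|_F.
\end{equation}
This leads to an answer to the question in~\cite[Sec.~3.2]{EKPU}, with a radius that does not involve the smallest nonzero row of $X^*$.

\begin{corollary}\label{cor:local}
Let $0<\eta\le\frac1{10}$ and $m\ge CL^3(k^2d+\eta^2sN)$. With high probability,~\eqref{eq:half} holds for all $X\in\M_{k,s}$ with $\|X-X^*\|_F\le\eta$. Moreover, $|\langle\bE W,W\rangle|\le CkL^{3/2}\sqrt{d/m}\,\|W\|_F^2$ for all tangent vectors $W$ at $X^*$ that are supported in $S^*$.
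\end{corollary}

\begin{proof}
By~\eqref{eq:basic} and~\eqref{eq:transfer}, all these $X$ are incoherent at the level $\nu=CL(k^2d+\eta^2sN)$, and the assumption on $m$ gives $\delta\le\frac1{20}$. The tangent vectors are orthogonal sums of two matrices that are tame at the level $\nu=Ck^2Ld$, so Proposition~\ref{prop:iso}(a) applies.
\end{proof}

For constant $\eta$ the corollary requires order $sN$ measurements. This cannot be avoided.

\begin{proposition}\label{prop:noball}
Let $k=1$ and $m\le csN$. With probability at least $0.9$ there is $X\in\M_{1,s}$ with $\|X-X^*\|_F\le\frac1{10}$ and $\|\mathbf T_1\Hs\Phi(X)-X^*\|_F\ge100$.
\end{proposition}

\begin{proof}
Write $X^*=uv^\top$ with unit vectors. Let $g$ and $h$ be the normalized real parts of $D_{S^*}a_1$ and $b_1$. For suitable signs, $X=(u\pm g/30)(v\pm h/30)^\top$ satisfies $|a_1^\top Xb_1|\ge|a_1^\top g||b_1^\top h|/900$, and it is within distance $\frac1{10}$ of $X^*$. If $c$ is small, then with probability at least $0.9$ we have $\|\bA(X)\|\ge20$ and $\|y\|\le10$. In this case
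\[
\langle\Phi(X),X\rangle=\|X\|_F^2-\|\bA(X)\|^2+\langle y,\bA(X)\rangle\le-198.
\]
Hence $\|\Hs\Phi(X)\|_F\ge\|D_{S^*}\Phi(X)\|_F\ge180$. As $\Phi(X)$ has rank at most two, the rank truncation reduces this norm by a factor of at most $\sqrt2$.
\end{proof}

\section{Global convergence}\label{sec:global}

We state the main result without the normalization $\sigma_k(X^*)=1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $X^*\in\M_{k,s}$ have rank $k$, let $\kappa=\|X^*\|_F/\sigma_k(X^*)$, and assume
\begin{equation}\label{eq:m}
m\ge C_0\,k^2\kappa^2\bigl(N+s\sqrt N\bigr)\ln^5(mMN).
\end{equation}
Then, with probability at least $1-(mMN)^{-1}$, all iterates~\eqref{eq:alg} have rank $k$ and satisfy
\[
\|X_1-X^*\|_F\le\frac{\sigma_k(X^*)}{10},\qquad\|X_{\ell+1}-X^*\|_F\le\frac12\|X_\ell-X^*\|_F\quad\text{for all }\ell\ge1.
\]
\end{theorem}

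The proof occupies sections~\ref{sec:start}--\ref{sec:proof}. There we assume~\eqref{eq:m} and $\sigma_k(X^*)=1$, and set
\[
\nu=C_1k^2L^3\bigl(N+s\sqrt N\bigr),\qquad c_0=\frac1{250},\qquad\eta=\frac{c_0}2N^{-1/4}.
\]
The constants $C$ do not depend on $C_0$ or $C_1$. We first choose $C_1$ large and then $C_0$. Since $m\ge(C_0/C_1)\kappa^2L^2\nu$, the numbers $\eps\kappa\le\delta\kappa$ can be made smaller than any given constant. In particular $\delta\kappa\le c_0$.

\subsection{The starting point}\label{sec:start}

Let $Y=\bA^*y$, let $\rho_i$ be the squared norm of its $i$-th row, and let $S$ be the set of rows selected by $\Hs$. Thus $X_1=\Tk(D_SY)$. The rows of $X^*$ and $U^*$ are denoted by $x_i$ and $u_i$. Note that $\|u_i\|\le\|x_i\|$.

We have $Y=A^{\mathsf H}K$ with $K=m^{-1/2}\diag(y)\overline B$. Both $K$ and $P_{U^*}Y$ are functions of $(AP_{U^*},B)$, and this pair is independent of $AP_{U^*}^\perp$. Conditionally on the pair, we may therefore write
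\begin{equation}\label{eq:rep}
Y=P_{U^*}Y+P_{U^*}^\perp G,
\end{equation}
where $G$ has independent $\mathcal N(0,\Gamma)$ rows and $\Gamma=K^{\mathsf H}K$ is real. By~\eqref{eq:basic} and Proposition~\ref{prop:iso}(b), with high probability the pair satisfies
\begin{equation}\label{eq:cond}
\|\Gamma\|\le\lambda:=\frac{C\kappa^2L^2}m,\qquad\|P_{U^*}Y-X^*\|_F=\|P_{U^*}\bE X^*\|_F\le\eps\kappa.
\end{equation}

\begin{lemma}\label{lem:start}
With high probability, $\max_i\rho_i\le2\kappa^2$ and
\[
\|X^*-D_SX^*\|_F\le\frac{c_0}4,\qquad\|D_S(Y-X^*)\|\le C\eps\kappa,\qquad\|X_1-D_SX^*\|_F\le C\eps\kappa.
\]
\end{lemma}

\begin{proof}
Condition on a pair satisfying~\eqref{eq:cond}. The $i$-th row of $Y$ is $w_i+\xi_i$, where $w_i$ is fixed with $\|w_i-x_i\|\le\eps\kappa\|u_i\|$, and $\xi_i\sim\mathcal N(0,(1-\|u_i\|^2)\Gamma)$. By~\eqref{eq:tails}, for all $i$,
\[
\bigl|\|\xi_i\|^2-(1-\|u_i\|^2)\tr\Gamma\bigr|\le C\lambda L\sqrt N,\qquad2|\langle w_i,\xi_i\rangle|\le\tfrac1{10}\|w_i\|^2+C\lambda L.
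\]
Since $\eps\kappa$ and $\tr\Gamma\le\lambda N$ are small, it follows that
\[
\bigl|\rho_i-\tr\Gamma-\|x_i\|^2\bigr|\le\tfrac12\|x_i\|^2+C\lambda L\sqrt N.
\]
This gives $\rho_i\le2\kappa^2$. If $i\in S^*\setminus S$, there is $j\in S\setminus S^*$, and then $\rho_i\le\rho_j$ and $x_j=0$. Hence $\|x_i\|^2\le C\lambda L\sqrt N$. Summing over $i$ gives $\|X^*-D_SX^*\|_F^2\le C\kappa^2L^3s\sqrt N/m\le(c_0/4)^2$.

By~\eqref{eq:tails} and a union bound over all row sets of size at most $2s$,
\[
\|D_SP_{U^*}^\perp G\|\le\|D_{S\cup S^*}G\|\le C\sqrt{\lambda dL}\le C\eps\kappa/k.
\]
With~\eqref{eq:rep} and~\eqref{eq:cond} this proves the spectral norm bound. The matrix $\Delta=X_1-D_SX^*$ has rank at most $2k$, and the best approximation property of $X_1$ yields
\[
\|\Delta\|_F^2\le2\langle\Delta,D_S(Y-X^*)\rangle\le2\|\Delta\|_F\bigl(\eps\kappa+\sqrt{2k}\,\|D_SP_{U^*}^\perp G\|\bigr).\qedhere
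\]
\end{proof}

A superscript $(p)$ will indicate that the measurements $p$ and $\pi(p)$ are deleted, while the factor $m^{-1/2}$ is kept. This defines $Y^{(p)}$, $\rho_i^{(p)}$, $S^{(p)}$ and $\Phi^{(p)}$, all of which are independent of $(a_p,b_p)$. The next lemma shows that a single measurement has little influence on the selection.

\begin{lemma}\label{lem:flips}
With high probability, for all $p$,
\[
|(S\triangle S^{(p)})\cap S^*|\le r:=\Bigl\lceil CkL^2\Bigl(1+\frac s{\sqrt N}\Bigr)\Bigr\rceil.
\]
\end{lemma}

\begin{proof}
The $i$-th row of $Y-Y^{(p)}$ is
\[
\Delta_i=\frac1m\sum_{q\in\{p,\pi(p)\}}(a_q^\top X^*b_q)\,\overline{a_{qi}}\,\overline{b_q}.
\]
By~\eqref{eq:sub} and~\eqref{eq:basic}, $\|\Delta_i\|^2\le C\kappa^2L^4N/m^2\le\lambda$. In particular, the row $Y_i^{(p)}$ has norm at most $2\kappa$. By independence, $|b_p^\top Y_i^{(p)}|\le C\sqrt L\,\|Y_i^{(p)}\|$ for all $i$ and $p$, and so $|\langle\Delta_i,Y_i^{(p)}\rangle|\le C\lambda$. Therefore
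\[
\max_{i,p}|\rho_i-\rho_i^{(p)}|\le\tau:=C\lambda,
\]
where we may assume $\tau\ge\lambda$. Let $t$ be the $s$-th largest of the $\rho_i$. The $s$-th largest of the $\rho_i^{(p)}$ differs from $t$ by at most $\tau$, so every $i\in S\triangle S^{(p)}$ satisfies $|\rho_i-t|\le2\tau$. It suffices to show that no interval of length $4\tau$ contains more than $r$ of the numbers $\rho_i$ with $i\in S^*$.

Fewer than $4k$ indices have $\|u_i\|^2>\frac14$, and we discard them. Since $\sum_i\|u_i\|^2=k$, the rest of $S^*$ can be divided greedily into at most $4k+1$ groups $I$ with $\sum_{i\in I}\|u_i\|^2\le\frac12$. Fix a group and condition on $(AP_{U^*},B)$. By~\eqref{eq:rep}, the rows of $Y$ in $I$ are jointly Gaussian with covariance
\[
\bigl(\mathrm{Id}-U_I^*U_I^{*\top}\bigr)\otimes\Gamma\succeq\tfrac12\,\mathrm{Id}\otimes\Gamma .
\]
They can thus be realized as $w_i'+\xi_i'$, where the $\xi_i'\sim\mathcal N(0,\Gamma/2)$ are independent of each other and of $(w_i')_{i\in I}$. After conditioning also on the $w_i'$, the variables $\rho_i$, $i\in I$, are independent.

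Let $\gamma_j$ be the eigenvalues of $\Gamma$. Each $\rho_i$ is a weighted sum of noncentral chi-square variables, so its characteristic function satisfies
\[
|\varphi(\theta)|\le\prod_j(1+\theta^2\gamma_j^2)^{-1/4}\le\exp\bigl(-\theta^2\|\Gamma\|_F^2/8\bigr)\qquad\text{for }|\theta|\le1/\lambda.
\]
Esseen's inequality~\cite{Esseen} states that $\sup_x\mathbb P(|\rho_i-x|\le h)\le Ch\int_{|\theta|\le1/h}|\varphi(\theta)|\,d\theta$ for all $h>0$. For $h=4\tau$ the right side is at most $C\lambda/\|\Gamma\|_F$.

If $N\ge CL$, then with high probability $\|b_p\|^2\ge N/2$ for all $p$. Also $\|y\|^2\ge\kappa^2/2$ by Proposition~\ref{prop:iso}. Thus
\[
\sqrt N\,\|\Gamma\|_F\ge\tr\Gamma=\frac1m\sum_p|y_p|^2\|b_p\|^2\ge\frac{\kappa^2N}{4m},
\]
and we conclude that
\[
\sup_x\mathbb P(|\rho_i-x|\le4\tau)\le CL^2/\sqrt N .
\]
For $N<CL$ this bound is trivial. Now fix $j\in I$ and condition on $\rho_j$. By Bernstein's inequality, with high probability at most $C(|I|L^2/\sqrt N+L)$ indices $i\in I$ satisfy $|\rho_i-\rho_j|\le4\tau$. A union bound over $j$ and summation over the groups finish the proof.
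\end{proof}

\subsection{An auxiliary iteration without row thresholding}

For $I\subseteq S^*$, let $\Pi_I$ be the orthogonal projection onto the span of the columns of $D_IU^*$ and $D_{S^*\setminus I}U^*$. This space has dimension at most $2k$, is supported in $S^*$, and contains the columns of $X^*$. Define
\begin{equation}\label{eq:aux}
\hat X_1[I]=\Tk(\Pi_ID_IY),\qquad\hat X_{\ell+1}[I]=\Tk\bigl(\Pi_I\Phi(\hat X_\ell[I])\bigr).
\end{equation}
Define $\hat X_\ell^{(p)}[I]$ in the same way from $Y^{(p)}$ and $\Phi^{(p)}$. All these matrices have their columns in the range of $\Pi_I$. (If the rank ever drops below $k$, we keep the sequence constant from then on.) Since $\Pi_I$ commutes with $D_I$ and with the tangent space projections that occur, we have for each fixed $I$:
\begin{itemize}
\item $\hat X_\ell[I]$ is a function of $(A\Pi_I,B)$;
\item $\hat X_\ell^{(p)}[I]$ is independent of $(a_p,b_p)$.
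\end{itemize}
For the random set $I=S\cap S^*$ we simply write $\Pi$, $\hat X_\ell$ and $\hat X_\ell^{(p)}$. Then $\Pi D_I=\Pi D_S=D_S\Pi$. Let $\ell_0=\lceil L\rceil$.

\begin{lemma}\label{lem:aux}
With high probability, $\max_p\|\Pi a_p\|^2\le\nu/(4N)$. If $s<N$, then in addition
\[
\|\hat X_\ell-X^*\|_F\le\frac{c_0}2,\qquad\max_p\|P_{\hat V_\ell}b_p\|^2\le CkL\qquad\text{for all }\ell\le\ell_0.
\]
\end{lemma}

\begin{proof}
Consider the family of all $I\subseteq S^*$ that differ from $S^{(p)}\cap S^*$ in at most $r$ elements. It is independent of $(a_p,b_p)$ and has at most $(s+1)^r\le e^{rL}$ members. By Lemma~\ref{lem:flips} it contains $S\cap S^*$. Condition on the other measurements, apply~\eqref{eq:tails} with $t=CrL$, and take a union bound over the family. For all $p$ and $\ell\le\ell_0$ this gives
\begin{equation}\label{eq:union}
\|\Pi a_p\|^2\le C(k+rL),\qquad\|\hat X_\ell^{(p)}P_{V^*}^\perp b_p\|^2\le CrL\,\|\hat X_\ell^{(p)}P_{V^*}^\perp\|_F^2.
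\end{equation}
Since $N(k+rL)\le CkL^3(N+s\sqrt N)$, the first claim follows for large $C_1$. Thus case (ii) of Lemma~\ref{lem:step} applies to $\Pi$.

By Proposition~\ref{prop:iso}(b),
\[
\|\hat X_1-D_SX^*\|_F\le2\|D_S\Pi\bE X^*\|_F\le2\eps\kappa.
\]
So $\|\hat X_1-X^*\|_F\le c_0/2$ and $\|\hat X_1P_{V^*}^\perp\|_F\le2\eps\kappa$. The map $\Tk$ at most doubles the distance to $X^*$. Hence the errors $\|\hat X_\ell-X^*\|_F$ do not increase by~\eqref{eq:contr}, and $\|\hat X_2-X^*\|_F\le6\eps\kappa$ by~\eqref{eq:fine}. In particular,
\begin{equation}\label{eq:Vclose}
\|\hat X_\ell P_{V^*}^\perp\|_F\le6\eps\kappa\qquad\text{for all }\ell.
\end{equation}

Now let $s<N$. We show by induction on $\ell\le\ell_0$ that
\begin{equation}\label{eq:loo}
\|\hat X_\ell-\hat X_\ell^{(p)}\|_F\le\theta:=\frac{c_0}{2L\sqrt N}.
\end{equation}
By Lemma~\ref{lem:thresh}(c), it suffices in each step to bound the distance between the two arguments of $\Tk$ by $\theta/3$. For $\ell=1$ this distance is at most
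\[
\frac2m|a_p^\top X^*b_p|\,\|\Pi a_p\|\,\|b_p\|\le\frac{C\kappa L^{3/2}\sqrt\nu}m\le\frac{C\kappa\nu}{m\sqrt N}\le\frac\theta3,
\]
where we used $\nu\ge L^3N$.

Assume~\eqref{eq:loo} for some $\ell$. Because $s<N$, we have
\[
r\eps^2\kappa^2\le\frac{Ck^3\kappa^2L^5(N+s\sqrt N)}m\le k,\qquad r\theta^2\le Ck.
\]
Therefore~\eqref{eq:union} and~\eqref{eq:Vclose} give
\begin{equation}\label{eq:bp}
\|\hat X_\ell^{(p)}P_{V^*}^\perp b_p\|\le C\sqrt{rL}\,(6\eps\kappa+\theta)\le C\sqrt{kL}.
\end{equation}
With~\eqref{eq:basic} it follows that $\|(\hat X_\ell^{(p)}-X^*)b_p\|\le C\sqrt{kL}$. The deleted measurements thus contribute
\[
\|\Pi\Phi(\hat X_\ell^{(p)})-\Pi\Phi^{(p)}(\hat X_\ell^{(p)})\|_F\le\frac2m\|\Pi a_p\|^2\|b_p\|\,\|(\hat X_\ell^{(p)}-X^*)b_p\|\le\frac{C\sqrt k\,L\nu}{m\sqrt N}\le\frac\theta4.
\]
Both $\hat X_\ell$ and $\hat X_\ell^{(p)}$ are within distance $c_0$ of $X^*$, and $18c_0\le\frac1{12}$. So~\eqref{eq:lip} gives $\|\Pi\Phi(\hat X_\ell)-\Pi\Phi(\hat X_\ell^{(p)})\|_F\le\theta/12$. The two bounds add up to $\theta/3$, which completes the induction.

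Finally,~\eqref{eq:loo} and~\eqref{eq:bp} yield $\|\hat X_\ell P_{V^*}^\perp b_p\|\le C\sqrt{kL}+\theta\|b_p\|\le C\sqrt{kL}$. Since $\sigma_k(\hat X_\ell)\ge\frac12$,
\[
\|P_{\hat V_\ell}b_p\|\le\|P_{V^*}b_p\|+2\|\hat X_\ell P_{V^*}^\perp b_p\|\le C\sqrt{kL}.\qedhere
\]
\end{proof}

The auxiliary iteration ignores the part of the gradient outside the range of $\Pi$. On sparse row sets this part is small.

\begin{lemma}\label{lem:source}
Let $s<N$. With high probability,
\[
\|D_\Omega\Pi^\perp\bA^*\bA(W)\hat V_\ell\|_F\le\eta/12
\]
for all $\ell\le\ell_0$, all $|\Omega|\le3s$, and $W\in\{X^*,\hat X_\ell-X^*\}$.
\end{lemma}

\begin{proof}
First fix a deterministic $I\subseteq S^*$ and form $W$ and $\hat V_\ell$ from $\hat X_\ell[I]$. Then
\[
\Pi_I^\perp\bA^*\bA(W)\hat V_\ell=(A\Pi_I^\perp)^{\mathsf H}K',\qquad K'=m^{-1/2}\diag(\bA(W))\,\overline B\hat V_\ell .
\]
The matrix $K'$ has its columns in $\mathbb H$. It is a function of $(A\Pi_I,B)$ and hence independent of $A\Pi_I^\perp$. Given $K'$, the matrix $D_\Omega(A\Pi_I^\perp)^{\mathsf H}K'$ is centered Gaussian. The range of $\Pi_I^\perp D_\Omega$ has dimension at most $3s$, and $K'$ has $k\le s$ columns. So by the first bound in~\eqref{eq:tails}, its Frobenius norm is at most $C\sqrt{s+t}\,\|K'\|_F$ with probability at least $1-e^{-t}$.

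There are at most $e^{CsL}$ choices of $I$, $\Omega$, $\ell$ and $W$. With $t=CsL$ the bound holds for all of them, including $I=S\cap S^*$. For this set, Lemma~\ref{lem:aux} and Proposition~\ref{prop:iso}(a) give
\[
\|K'\|_F^2\le\frac{CkL}m\|\bA(W)\|^2\le\frac{Ck\kappa^2L}m.
\]
The resulting bound $C\kappa L\sqrt{ks/m}$ is at most $\eta/12$ by~\eqref{eq:m}.
\end{proof}

\subsection{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $X'\in\M_{k,s}$ a \emph{reference point} if $\|X'-X^*\|_F\le c_0/2$, its columns lie in the range of $\Pi$, and $\max_p\|P_{V'}b_p\|^2\le CkL$. Here $C$ is the larger of the constants in~\eqref{eq:basic} and Lemma~\ref{lem:aux}. The matrices $X^*$ and $D_SX^*$ are reference points. If $s<N$, then so are $\hat X_1,\dots,\hat X_{\ell_0}$.

Every $X\in\M_{k,s}$ within distance $\eta$ of a reference point is incoherent. This follows for large $C_1$ from~\eqref{eq:transfer} and Lemma~\ref{lem:aux}, because $\eta^2sN\le s\sqrt N$. Such an $X$ is within distance $c_0$ of $X^*$, so it has rank $k$ and satisfies~\eqref{eq:half}. It therefore suffices to show that each $X_\ell$ is within distance $\eta$ of a reference point. Once $\|X_\ell-X^*\|_F\le\eta$, this persists by~\eqref{eq:half}.

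\emph{The case $s\ge N$.} Here $\eps^2\kappa^2\le Ck^2\kappa^2L^3s/m\le(C/C_0)N^{-1/2}$. By Lemma~\ref{lem:start}, $\|X_1-D_SX^*\|_F\le C\eps\kappa\le\eta$. So $X_1$ is incoherent and $\|X_1P_{V^*}^\perp\|_F\le C\eps\kappa$. Now~\eqref{eq:fine} and Lemma~\ref{lem:thresh}(a) give $\|X_2-X^*\|_F\le C\eps\kappa\le\eta$, and we are done.

\emph{The case $s<N$.} We prove by induction that
\begin{equation}\label{eq:track}
\|X_\ell-\hat X_\ell\|_F\le\eta\qquad\text{for }\ell\le\ell_0.
\end{equation}
This suffices, since~\eqref{eq:half} then gives $\|X_{\ell_0+1}-X^*\|_F\le2^{-\ell_0}c_0\le\eta$.

For $\ell=1$, let $R=\Pi^\perp D_SY=\Pi^\perp D_S(Y-X^*)$ and
\[
Z'=D_SY-RP_{\hat V_1}=\hat X_1+(\Pi D_SY-\hat X_1)+RP_{\hat V_1}^\perp.
\]
The last two terms are annihilated by $P_{\hat U_1}$ from the left and by $P_{\hat V_1}$ from the right. Each has spectral norm at most $\|D_S(Y-X^*)\|\le C\eps\kappa$. Hence $\Tk Z'=\hat X_1$. Both $Z'$ and $D_SY$ are within spectral distance $\frac14$ of $X^*$. Lemma~\ref{lem:thresh}(c) and Lemma~\ref{lem:source} give
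\[
\|X_1-\hat X_1\|_F\le3\|R\hat V_1\|_F=3\|D_S\Pi^\perp\bA^*\bA(X^*)\hat V_1\|_F\le\eta.
\]

Assume~\eqref{eq:track} for some $\ell<\ell_0$. Then $X_\ell$ and $\hat X_\ell$ are incoherent and within distance $c_0$ of $X^*$. Put $Z=\Phi(X_\ell)$ and $\hat Z=\Pi\Phi(\hat X_\ell)$. Let $\Omega$ be the union of $S^*$, the support of $X_\ell$, and the rows selected from $Z$. Since $\Pi^\perp\hat U_\ell=0$,
\[
D_\Omega Z-\hat Z=D_\Omega\bigl(\Phi(X_\ell)-\Phi(\hat X_\ell)\bigr)-D_\Omega\Pi^\perp\bA^*\bA(\hat X_\ell-X^*)P_{\hat V_\ell}.
\]
The first term has Frobenius norm at most $\eta/12$ by~\eqref{eq:lip} in case (i). The second obeys the same bound by Lemma~\ref{lem:source}. As $\hat Z$ is supported in $S^*$, Lemma~\ref{lem:thresh}(b) gives $\|\Hs Z-\hat Z\|_F\le\eta/3$, whichever rows have been selected. By~\eqref{eq:contr}, $\hat Z$ and hence also $\Hs Z$ are within distance $\frac14$ of $X^*$. Lemma~\ref{lem:thresh}(c) now proves~\eqref{eq:track} for $\ell+1$.
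\end{proof}

\subsection{On the number of measurements}

The term $N$ in~\eqref{eq:m} is needed even if the left factor of $X^*$ is known. The next result shows that the conclusion of Theorem~\ref{thm:main} also requires the term $s\sqrt N$.

\begin{proposition}\label{prop:lower}
Let $X^*=uv^\top$ with $\|v\|=1$, $|u_i|=s^{-1/2}$ for $i\in S^*$, and $u_i=0$ otherwise. If $M\ge Cs$ and $\max(C,N)\le m\le s\sqrt N$, then $\|X_1-X^*\|_F^2\ge0.9$ with probability at least $0.9$.
\end{proposition}

\begin{proof}
The representation~\eqref{eq:rep} holds for every $m$. The vector $w=Y^\top u$ has mean $v$ and $\mathbb E\|w-v\|^2\le CN/m$. Each summand of $m^2\tr\Gamma=\sum_p|a_p^\top X^*b_p|^2\|b_p\|^2$ exceeds $cN$ with probability at least $\frac12$. So with probability at least $0.98$,
\[
\|w\|\le C,\qquad\gamma:=\|\Gamma\|_F\ge\frac{\tr\Gamma}{\sqrt N}\ge\frac{c\sqrt N}m\ge\frac cs.
\]
Condition on such a pair $(AP_{U^*},B)$. For $i\in S^*$, the variable $\rho_i-\tr\Gamma$ has mean at most $\|w\|^2/s\le C\gamma$ and variance at most $2\gamma^2+4\gamma\|w\|^2/s\le C\gamma^2$. For a suitable absolute constant $x$, it exceeds $x\gamma$ with probability at most $10^{-3}$. With probability at least $0.99$, this happens for at most $s/10$ indices in $S^*$.

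For $i\notin S^*$, the variables $\rho_i-\tr\Gamma$ are independent copies of $\sum_j\gamma_j(g_j^2-1)$, where $\gamma_1\ge\gamma_2\ge\dots\ge0$ are the eigenvalues of $\Gamma$ and the $g_j$ are independent standard Gaussians. Each exceeds $x\gamma$ with probability at least some $c(x)>0$. If $\gamma_1/\gamma$ is small in terms of $x$, this follows from the Berry--Esseen theorem. Otherwise the first summand exceeds $(x+2)\gamma$ with probability bounded below, while the remaining sum is at least $-2\gamma$ with probability at least $\frac12$.

For $M\ge Cs$, at least $s$ rows outside $S^*$ therefore exceed this level with probability at least $0.99$. Then $|S\cap S^*|\le s/10$, and $\|X_1-X^*\|_F^2\ge|S^*\setminus S|/s\ge0.9$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:lower} concerns the starting point. It does not exclude that later iterates, or other methods, succeed with fewer measurements. We also do not claim that the powers of $k$, $\kappa$ and $L$ in~\eqref{eq:m} are optimal. Theorem~\ref{thm:main} applies to a fixed matrix, exact data and unit stepsizes. Noise, the Armijo rule of~\cite{EKPU} and deterministic dictionaries are not covered.
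\end{remark}

\end{document}
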